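# A short convergence proof for a corrected distributed outer Löwner–John protocol

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aldana-López, Sebastián, Aragüés, Montijano and Sagüés proposed a protocol by which a network computes an outer Löwner–John ellipsoid for the intersection of its nodes' ellipsoids. We give a short, self-contained proof that the protocol becomes feasible in finite time and that its cost tends to the optimum, with error $O(1/t)$. We correct two misprints and assume, as the original analysis implicitly does, that synchronized agents switch together. The result holds under the original gain inequalities for every solution defined for all time. One of the three costs requires an additional scale condition, without which the original statement can fail. With an explicitly enlarged gain, we also prove that solutions exist for all time, for all three costs and all admissible data.

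## I. Introduction

Covariance intersection fuses estimates with unknown correlations through a convex combination of their information matrices. The best weights define an outer Löwner–John (L-J) ellipsoid. They are hard to compute over a network because the cost is not a sum of local terms. The protocol of [1] handles this by coupling Exact Dynamic Consensus (EDC) with a switching controller. The later work [2] studies a different, discrete-time algorithm, and we know of no other proof for the protocol of [1].

The analysis in [1] uses five lemmas and two imported results, one on robust consensus and one on projected gradient flows. It computes the projected gradient on both boundaries of the feasible set and identifies it with a sliding motion. It then bounds the velocity throughout the transient, to argue that consensus is never lost.

Our proof rests on one observation: every partial derivative of the cost with respect to the weights is negative. Hence each agent pushes its estimate of the total weight towards 1, whether or not the network agrees. Once the total weight is constant, the velocity is bounded automatically, consensus follows, and the weights obey a replicator equation. The convergence proof needs no projection, no velocity bound for the transient, and no preservation of consensus during it.

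The individual tools are known, and we prove what we use. Exact tracking through a sign term is due to Chen, Cao and Ren [3], and the fixed-time estimate follows [4]–[6]. The entropy argument is the standard one for Hessian gradient flows [7]. Its closest form is in Chok and Vasil [8, Thms. 6–8], who also obtain the replicator equation from squared weights. Our contribution is the reduction of the closed loop to these tools. The theorem of [1] is not true exactly as printed, and Section V justifies each of our amendments by an example.

**Notation:** $\|\cdot\|$ is the Euclidean norm, $\mathbf 1$ is the vector of ones, and $\preceq$ is the semidefinite order. Relations involving time derivatives hold almost everywhere.

## II. Problem statement

Let $\mathcal G=(\mathcal I,\mathcal F)$ be a connected undirected graph with $N\ge2$ nodes, $\ell$ edges, neighbor sets $\mathcal N_i$ and algebraic connectivity $\lambda_{\mathcal G}$. Node $i$ holds an $n\times n$ matrix $\mathbf P_i\succ0$. Write $\mathcal E(\mathbf P)=\{\mathbf y:\mathbf y^\top\mathbf P^{-1}\mathbf y\le1\}$ and $\check{\mathcal E}=\bigcap_i\mathcal E(\mathbf P_i)$. For $\mathbf x\in\mathbb R^N$, put

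$$\lambda_i=\frac{x_i^2}{N},\qquad s(\mathbf x)=\sum_i\lambda_i,\qquad \mathbf Q(\mathbf x)=\sum_i\lambda_i\mathbf P_i^{-1}.$$

Given $\varepsilon\in(0,1)$, the problem is

$$f^*=\min_{\mathbf x\in\mathcal C}f(\mathbf Q(\mathbf x)),\qquad \mathcal C=\{\mathbf x:1-\varepsilon\le s(\mathbf x)\le1\},\tag{1}$$

with one of the following costs.

| $\mu$ | $0$ | $1$ | $2$ |
|---|---|---|---|
| $f(\mathbf Q)$ | $-\operatorname{tr}\mathbf Q$ | $\log\det\mathbf Q^{-1}$ | $\operatorname{tr}\mathbf Q^{-1}$ |

Each cost is convex on the positive definite cone and has gradient $-\mathbf Q^{-\mu}$. Thus $F(\boldsymbol\lambda)=f(\sum_i\lambda_i\mathbf P_i^{-1})$ is convex, and

$$-\frac{\partial F}{\partial\lambda_i}=a_i(\mathbf Q):=\operatorname{tr}(\mathbf Q^{-\mu}\mathbf P_i^{-1})>0.\tag{2}$$

In particular, scaling the weights up lowers the cost, so $f^*$ is the minimum of $F$ on the probability simplex.

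## III. Distributed protocol and main result

Fix $T_c>0$, $q\in(0,1)$ and positive gains $\kappa_{\mathcal C},\kappa_s,\kappa_{\mathbf Q},\zeta_s,\zeta_{\mathbf Q}$. Let $\phi(y;\zeta)=(|y|^{1-q}+|y|^{1+q}+\zeta)\operatorname{sign}y$, acting entrywise on matrices. The EDC estimators are

$$\begin{aligned}
\hat s_i&=x_i^2-v_i,&\dot v_i&=\kappa_s\sum_{j\in\mathcal N_i}\phi(\hat s_i-\hat s_j;\zeta_s),\\
\hat{\mathbf Q}_i&=x_i^2\mathbf P_i^{-1}-\mathbf V_i,&\dot{\mathbf V}_i&=\kappa_{\mathbf Q}\sum_{j\in\mathcal N_i}\phi(\hat{\mathbf Q}_i-\hat{\mathbf Q}_j;\zeta_{\mathbf Q}),
\end{aligned}\tag{3}$$

where $v_i(0)=0$ and the symmetric matrices $\mathbf V_i$ start at $\mathbf 0$. The estimates are *exact* when $\hat s_i=s(\mathbf x)$ and $\hat{\mathbf Q}_i=\mathbf Q(\mathbf x)$ for all $i$.

The state $\mathbf x$ is constant on $[0,T_c]$. Afterwards it follows the controller of [1], which in the notation of (2) is

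$$\dot x_i=\kappa_{\mathcal C}\,r_i\,x_i,\qquad
r_i=\begin{cases}1,&\hat s_i<1-\varepsilon,\\ 2a_i(\hat{\mathbf Q}_i),&1-\varepsilon\le\hat s_i\le1,\\ -1,&\hat s_i>1.\end{cases}\tag{4}$$

A *solution* is a locally absolutely continuous trajectory of (3)–(4), understood as follows.

- Discontinuities are convexified [9]. The value of $\operatorname{sign}0$ lies in $[-1,1]$ and is opposite at the two ends of an edge. At a threshold, $r_i$ is a convex combination of the two adjacent branches.
- On any interval where the estimates entering (4) are exact, all agents use the same combination. We call this *common switching*. It is assumed in [1] when the synchronized network is replaced by the centralized system [1, Eq. (5)].
- For $\mu=1,2$, the matrices $\hat{\mathbf Q}_i(t)$ are invertible for $t\ge T_c$, so that $a_i(\hat{\mathbf Q}_i)$ is defined.

**Assumption 1.** For all $i$, $x_i(0)\in[\underline b,\overline b]$ and $\underline\sigma\mathbf I\preceq\mathbf P_i^{-1}\preceq\overline\sigma\mathbf I$, where $0<\underline b<\overline b$, $\overline b>1$ and $\underline\sigma>0$. The largest absolute entry of the matrices $\mathbf P_i^{-1}$ is $p$.

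**Theorem 1.** *Under Assumption 1, let $\mu\in\{0,1,2\}$, $m=\min\{\underline b^2,1-\varepsilon\}$ and*

$$h=\kappa_{\mathcal C}\max\left\{\sqrt N\,\overline b,\ 2\overline b\,\overline\sigma N^{\mu+1}(\underline\sigma m)^{-\mu}\right\}.$$

*Suppose that*

$$\kappa_s,\kappa_{\mathbf Q}>\frac{\ell\pi}{q\lambda_{\mathcal G}T_c},\qquad \zeta_s>\frac{4\overline bh}{\kappa_s\sqrt{\lambda_{\mathcal G}}},\qquad \zeta_{\mathbf Q}>\frac{4p\overline bh}{\kappa_{\mathbf Q}\sqrt{\lambda_{\mathcal G}}}.\tag{5}$$

*If $\mu=2$, suppose also that*

$$\overline bh\ge\kappa_{\mathcal C}N.\tag{6}$$

*Then, for every solution on $[0,\infty)$, there is $T_\varepsilon>0$ such that $\mathbf x(t)\in\mathcal C$ and $\mathcal E(\mathbf Q(\mathbf x(t))^{-1})\supset\check{\mathcal E}$ for all $t\ge T_c+T_\varepsilon$. Moreover, $f(\mathbf Q(\mathbf x(t)))-f^*=O(1/t)$.*

**Remark 1.** The constant $h$ and the inequalities (5) are those of [1, Thm. 1]. There are three amendments. The differences inside $\phi$ are printed in [1] with the opposite sign, $p$ is defined there from $\mathbf P_i$ instead of $\mathbf P_i^{-1}$, and (6) is absent. For $\mu=2$ we have $\overline bh\ge2\kappa_{\mathcal C}N^3/\underline\sigma$, so (6) holds whenever $\underline\sigma\le2N^2$. Since $\underline\sigma$ is only a lower bound, it can always be chosen in this range. Thus (6) restricts the gains but excludes no collection of ellipsoids.

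**Remark 2.** Theorem 1 takes the trajectory as given, as does the statement in [1]. Section IV-A proves global existence when $h$ is replaced by an explicit $h_*\ge h$. The two constants coincide if (6) holds and $n\le2N^\mu$.

## IV. Convergence analysis

The edge terms in (3) cancel in pairs, so at all times

$$\sum_i\hat s_i=Ns,\qquad\sum_i\hat{\mathbf Q}_i=N\mathbf Q.\tag{7}$$

The first lemma applies to each scalar component of (3).

**Lemma 1.** *Let $\hat z_i=z_i-\upsilon_i$ and $\dot\upsilon_i=\kappa\sum_{j\in\mathcal N_i}\phi(\hat z_i-\hat z_j;\zeta)$, where $\sum_i\upsilon_i=0$ and $\kappa>\ell\pi/(q\lambda_{\mathcal G}T_c)$. Put $e_i=\hat z_i-\frac1N\sum_jz_j$. Suppose that $\|\dot{\mathbf z}\|\le\kappa\zeta\sqrt{\lambda_{\mathcal G}}$ on an interval starting at $T_0$. On that interval, $\|\mathbf e\|$ is nonincreasing and vanishes for $t\ge T_0+T_c$.*

*Proof.* For each edge, let $d_{ij}=|e_i-e_j|$. Since $\mathbf e\perp\mathbf 1$, we have $\sum_{\mathcal F}d_{ij}^2\ge\lambda_{\mathcal G}\|\mathbf e\|^2$. Therefore

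$$\sum_{\mathcal F}d_{ij}\ge\sqrt{\lambda_{\mathcal G}}\,\|\mathbf e\|,\qquad \max_{\mathcal F}d_{ij}\ge w:=\sqrt{\lambda_{\mathcal G}/\ell}\,\|\mathbf e\|.$$

By the first inequality, the $\zeta$ term absorbs the input term in

$$\frac12\frac{d}{dt}\|\mathbf e\|^2=\mathbf e^\top\dot{\mathbf z}-\kappa\sum_{\mathcal F}\left(\zeta d_{ij}+d_{ij}^{2-q}+d_{ij}^{2+q}\right)\le-\kappa\left(w^{2-q}+w^{2+q}\right).$$

While $w>0$, this gives $\frac{d}{dt}\arctan(w^q)\le-q\kappa\lambda_{\mathcal G}/\ell<-\pi/T_c$. As $0\le\arctan(w^q)<\pi/2$, the claim follows. ∎

The inputs are constant on $[0,T_c]$, so the estimates are exact at $T_c$. For $\mu=1,2$, each $\hat{\mathbf Q}_i$ then stays positive definite, being continuous and invertible. Hence, for every $\mu$ and all $t\ge T_c$,

$$a_i(\hat{\mathbf Q}_i)>0,\qquad r_i\ge-1,\qquad x_i(t)\ge\underline b\,e^{-\kappa_{\mathcal C}(t-T_c)}>0.\tag{8}$$

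Thus $r_i$ has the sign of $1-\hat s_i$ whenever $\hat s_i\ne1$. This allows the usual truncation argument for maximum principles.

**Lemma 2.** *In the setting of Theorem 1, there is $T_1\ge T_c$ such that $\hat s_i(t)=s(\mathbf x(t))=1$ for all $i$ and all $t\ge T_1$.*

*Proof.* Fix $\eta\in\{1,-1\}$, and let

$$S=\{i:\eta(\hat s_i-1)>0\},\qquad W=\sum_i\max\{\eta(\hat s_i-1),0\}.$$

Then $\dot W=\eta\sum_{i\in S}\dot{\hat s}_i$, and $\eta r_i=-|r_i|$ on $S$. Edges inside $S$ cancel. On an edge from $i\in S$ to $j\notin S$ we have $\eta(\hat s_i-\hat s_j)>0$. With $|\partial S|$ the number of such edges,

$$\dot W\le-2\kappa_{\mathcal C}\sum_{i\in S}|r_i|x_i^2-\kappa_s\zeta_s|\partial S|\le0.\tag{9}$$

By (7), it suffices to bound $\dot W$ by a negative constant while $S\neq\emptyset$. If $S\ne\mathcal I$, connectivity gives $\dot W\le-\kappa_s\zeta_s$. If $S=\mathcal I$ and $\eta=1$, then $s>1$ and $\dot W\le-2\kappa_{\mathcal C}N$.

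If $S=\mathcal I$ and $\eta=-1$, then $0<N(1-s)=W\le W(T_c)$, so $1>s\ge s(\mathbf x(0))\ge\underline b^2$. For $\mu=1,2$, (7) gives $0\prec\hat{\mathbf Q}_i\preceq N\mathbf Q\preceq N\overline\sigma\mathbf I$. Thus $a_i(\hat{\mathbf Q}_i)\ge\underline a:=n\underline\sigma(N\overline\sigma)^{-\mu}$, which also holds for $\mu=0$. Hence $\dot W\le-2\kappa_{\mathcal C}N\underline b^2\min\{1,2\underline a\}$. ∎

It remains to study the motion on the simplex.

**Lemma 3.** *Suppose that, for $t\ge T_2\ge T_c$, we have $s=1$ and the estimates entering (4) are exact. Then $F(\boldsymbol\lambda(t))-f^*=O(1/t)$.*

*Proof.* Write $a_i=a_i(\mathbf Q)$ and $\bar a=\sum_i\lambda_ia_i$. By common switching, $r_i=2\theta a_i-(1-\theta)$ for a single $\theta(t)$. The identity $\dot s=0$ means $\sum_i\lambda_ir_i=0$, which forces $\theta=1/(1+2\bar a)$. We obtain the replicator equation

$$\dot\lambda_i=\rho\,\lambda_i(a_i-\bar a),\qquad\rho=\frac{4\kappa_{\mathcal C}}{1+2\bar a}.\tag{10}$$

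By compactness of the simplex, $\rho\ge\rho_0$ for some $\rho_0>0$. The cost is nonincreasing, since $\dot F=-\rho\sum_i\lambda_i(a_i-\bar a)^2$.

Let $\boldsymbol\lambda^*$ minimize $F$ on the simplex, and put $H=-\sum_i\lambda_i^*\log\lambda_i\ge0$. This is finite by (8). By convexity,

$$\dot H=-\rho\sum_i(\lambda_i^*-\lambda_i)a_i=\rho\,\nabla F^\top(\boldsymbol\lambda^*-\boldsymbol\lambda)\le-\rho_0(F-f^*).$$

Integrating and using the monotonicity of $F$ gives

$$0\le F(\boldsymbol\lambda(t))-f^*\le\frac{H(T_2)}{\rho_0(t-T_2)}.\qquad∎$$

**Proof of Theorem 1.** Take $T_1$ from Lemma 2 and any $T_\varepsilon>T_1-T_c$. For $t\ge T_1$ we have $s=1$, so $\mathbf x\in\mathcal C$. Every $\mathbf y\in\check{\mathcal E}$ then satisfies $\mathbf y^\top\mathbf Q\mathbf y=\sum_i\lambda_i\mathbf y^\top\mathbf P_i^{-1}\mathbf y\le1$, which is the claimed inclusion.

Let $z_i=x_i^2$. For $t\ge T_1$ we have $\sum_iz_i=N$, and $\dot z_i\ge-2\kappa_{\mathcal C}z_i$ by (8). The negative parts of the $\dot z_i$ therefore sum to at most $2\kappa_{\mathcal C}N$, and the positive parts have the same sum. Hence

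$$\|\dot{\mathbf z}\|\le\sum_i|\dot z_i|\le4\kappa_{\mathcal C}N.\tag{11}$$

If $\mu=0$, the controller does not use $\hat{\mathbf Q}_i$, and Lemma 3 applies with $T_2=T_1$. Otherwise (6) holds: by hypothesis for $\mu=2$, and because $\overline bh\ge2\kappa_{\mathcal C}N^2$ for $\mu=1$. For each matrix entry, the input of (3) then has velocity of norm at most

$$4p\kappa_{\mathcal C}N\le4p\overline bh<\kappa_{\mathbf Q}\zeta_{\mathbf Q}\sqrt{\lambda_{\mathcal G}}.$$

By Lemma 1, the estimates are exact from $T_2=T_1+T_c$ on. Lemma 3 completes the proof. ∎

### A. Existence of solutions

The following complement is not used in the proof above.

**Proposition 1.** *Let Assumption 1 hold, and let (5) hold with $h$ replaced by*

$$h_*=\max\left\{h,\ \frac{\kappa_{\mathcal C}N}{\overline b},\ \frac{nh}{2N^\mu}\right\}.$$

*Then a solution exists, and every solution extends to $[0,\infty)$. Every solution on $[0,\infty)$ has exact estimates for all $t\ge T_c$ and satisfies the conclusions of Theorem 1.*

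*Proof.* Suppose that the estimates are exact on $[T_c,\tau]$, and let $z_i=x_i^2$. On this interval $s$ moves monotonically towards 1, so $s\ge m$.

If $s(\tau)>1$, every $x_i$ has only decreased and $r_i=-1$ just after $\tau$. There, $\|\dot{\mathbf z}\|\le2\kappa_{\mathcal C}\sqrt N\,\overline b^2\le4\overline bh_*$. If $s(\tau)\le1$, use the bound

$$\|\dot{\mathbf z}\|\le2\kappa_{\mathcal C}\sum_iz_i\max\{1,2a_i(\hat{\mathbf Q}_i)\}.$$

Its right side is continuous in time. At $\tau$ it is at most $2\kappa_{\mathcal C}N\max\{1,2n\overline\sigma(\underline\sigma m)^{-\mu}\}\le4\overline bh_*$, because $\mathbf Q\succeq\underline\sigma m\mathbf I$. The gain inequalities are strict, so in both cases Lemma 1 keeps the estimates exact beyond $\tau$. By continuity, they stay exact as long as the solution exists.

For existence we use the standard theorem [9, §7]. A differential inclusion with a locally bounded, upper semicontinuous right side and nonempty compact convex values has local solutions, which continue while they stay in a compact subset of its domain.

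First solve (4) with the true values $s,\mathbf Q$ and common switching. This solution is global, since $s$ stays between its initial value and 1, and it satisfies $\|\dot{\mathbf z}\|\le4\overline bh_*$ by the bounds above. Next solve (3) with this input. By Lemma 1 the errors are bounded and vanish from $T_c$ on, so the pair is a global solution. A solution on a bounded interval has bounded velocities, so the same construction extends it from its endpoint.

Finally, $\overline bh_*\ge\kappa_{\mathcal C}N$, so the proof of Theorem 1 applies with $h_*$ in place of $h$. ∎

## V. Examples

These examples explain the amendments. Throughout, $\kappa_{\mathcal C}=1$.

**The sign in (3).** Take two agents with different initial values and use the sign printed in [1]. On $[0,T_c]$, the difference $d=\hat s_1-\hat s_2$ obeys $\dot d=2\kappa_s\phi(d;\zeta_s)$. Then $\frac{d}{dt}\arctan(|d|^q)\ge2q\kappa_s>\pi/T_c$, so $d$ blows up before $T_c$.

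**The definition of $p$.** Take $N=2$, $n=\mu=1$, $x_i(0)=2$, $\mathbf P_1^{-1}=\overline\sigma=7\sigma$ and $\mathbf P_2^{-1}=\underline\sigma=\sigma$. Then $h$ does not depend on $\sigma$, while the printed definition gives $p=1/\sigma$. For large $\sigma$, (5) therefore allows $\kappa_{\mathbf Q}\zeta_{\mathbf Q}=1$, and it allows arbitrarily small $\kappa_{\mathbf Q}$ if $T_c$ is large.

At $T_c$ both estimates $\hat{\mathbf Q}_i$ equal $16\sigma$. Then $x_1^2=x_2^2$ falls from 4 to 1 in time $\log2$. While both estimates are positive they differ by at most $32\sigma$, so $|\dot{\mathbf V}_1|\le2$ for small $\kappa_{\mathbf Q}$. If they stayed positive, $\hat{\mathbf Q}_1$ would end below $16\sigma-21\sigma+2<0$. Hence an estimate becomes singular and leaves the domain of $f$.

**Condition (6).** Take a star with $N=10^4$ nodes, so that $\lambda_{\mathcal G}=1$, and let node 1 be a leaf. Set

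$$\mu=2,\quad n=\underline\sigma=N^3,\quad\overline\sigma=2N^3,\quad x_i(0)=\underline b=1,\quad\overline b=2,\quad\varepsilon=\tfrac12.$$

Let $\mathbf P_1^{-1}=\overline\sigma\mathbf I$, and $\mathbf P_i^{-1}=\underline\sigma\mathbf I$ for $i\ge2$. Then $h=200$, so (6) fails and (5) allows $\kappa_s\zeta_s=1700$. Choose $\kappa_{\mathbf Q}\zeta_{\mathbf Q}\ge4pN$.

Suppose that a solution on $[0,\infty)$ exists. By (9), $\hat s_i\equiv1$ from $T_c$ on. By (11) and Lemma 1, all estimates stay exact, so (10) holds with

$$F=\bar a=\frac1{1+\lambda_1},\qquad a_1=\frac2{(1+\lambda_1)^2},\qquad a_i=\frac{a_1}2\quad(i\ge2).$$

By Lemma 3, $\lambda_1$ rises from $1/N$ towards 1. At $\lambda_1=1/2$, (10) gives $N\dot\lambda_1=4N/21>1900$. But $\hat s_i\equiv1$ requires $N\dot\lambda_1=\dot v_1\le\kappa_s\zeta_s=1700$. Thus the trajectory asserted in [1] does not exist, even with both misprints corrected.

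The faulty step there is the bound $|x_i|\le\overline b$ in the proof of [1, Lemma 5]. It already fails in the experiment of [1], where $\overline b=1.1$ and the optimal weight $0.6582$ corresponds to $x_5\approx1.99$.

**Common switching.** Admitting all Filippov solutions of the full closed loop does not rescue the statement. Keep the star, with arbitrarily large gains, at the state reached at $T_c$. Put $\theta_i=1/(1+2a_i)$, so that $\theta_1<\theta_2=\dots=\theta_N<1/2$. Combine limits of the vector field from three adjacent regions:

- all $\hat s_i<1$, with weight $\theta_1$;
- only $\hat s_1>1$, with weight $\theta_2-\theta_1$;
- all $\hat s_i>1$, with weight $1-\theta_2$.

This gives $r_i=2a_i\theta_i-(1-\theta_i)=0$ for every $i$. Every pattern of edge signs in (3) occurs in each region, except that one sign is fixed in the second. That region has weight below $1/2$, so all signs can be averaged to zero. The nonoptimal state $\mathbf x=\mathbf 1$ is therefore a Filippov equilibrium, which common switching excludes.

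## VI. Conclusions

Under common switching, convergence of the corrected protocol follows from a consensus estimate, a maximum principle and an entropy inequality, which also gives an $O(1/t)$ rate. The original gain inequalities suffice for every global solution when $\mu=0,1$, and when $\mu=2$ under (6). With $h_*$ in place of $h$, existence and convergence both hold in all cases. We do not claim existence under the original gains when $h_*>h$. Nor do we decide whether, for $\mu=2$ without (6), those global solutions that do exist must converge.
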